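# Optimal Open-Set Conformal Prediction Is No Harder Than Checking Model Fit

Claude

*Autonomous unpublished manuscript*

**Abstract**

In open-set classification the number of classes grows with the sample, and a model can fit the data perfectly while saying little about the next label. Conformal methods guarantee coverage in this regime, but do not explain how to obtain small prediction sets. We show that it suffices to be able to decide whether the model fits a labeled data set. Our algorithm asks $O(n^3\log n)$ such yes-or-no questions and has finite-sample coverage under exchangeability alone. When the model fits and leaves new classes unconstrained, its expected set size is within a universal constant of the best worst-case size that any method, with unlimited computation, can maintain up to sample size $n$. The algorithm erases the training labels one at a time and fills the freed capacity with random false labels. At coverage $1-\alpha$, it gives polynomial-time sets of expected size $O(1/\alpha)$ for convex classes in the plane and $O(d/\alpha)$ for decision trees on $d$ features, however many classes there are and however rare they may be.

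**Keywords:** Computational Complexity; Conformal Prediction; List Learning; Occam's Razor; Open-Set Classification.

## 1 Introduction

### 1.1 Background and Motivation

A system that recognizes faces or species must handle classes it has seen once or twice, and classes it has never seen. Xie, Zhou, Liang, Favaro and Sesia [1] showed how to guarantee coverage in this regime. Their prediction sets list some observed labels and may add a "joker" standing for all unobserved ones. The method wraps around a classifier supplied by the user, so its sets are only as small as that classifier allows. This leaves the question of how to obtain small sets in the first place.

With a fixed number of classes, the classical answer is Occam's razor [2]. Any member of a model that fits the data predicts well, once the sample size is much larger than the logarithm of the number of labelings the model allows. Learning thus reduces to fitting. In open-set problems every class brings its own parameters, so that logarithm is typically at least proportional to the sample size. More data do not help, because they bring more classes. This paper gives a different reduction from prediction to fitting, which works in this regime and is optimal.

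### 1.2 Preview of Contributions and Paper Outline

First, Section 3 constructs short lists of candidate labels using only yes-or-no answers about model fit. It never counts, samples or optimizes over the labelings that the model allows.

Second, Section 4 calibrates these lists to obtain distribution-free coverage. Our main result, Theorem 3, shows that unlimited computation can improve on the resulting worst-case set size by at most a constant factor. A version of this statement holds separately for each configuration of the features.

Third, we treat mislabeled data. Any routine that restores fit by discarding few observations can be plugged in, and we prove that in general such a routine cannot be replaced by polynomially many questions about fit.

Section 5 gives examples. The proofs of the general results are in Appendix A1.

### 1.3 Related Work

Optimality results in conformal prediction [3] describe the best sets for a given distribution or prior [4, 5]. The optimality theorems for the $p$-values of [1] concern tests that ignore the features, and its revised version approaches an oracle asymptotically under consistency conditions. We make no such assumption.

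List learning with named labels is well understood statistically [6, 7], through one-inclusion graphs that can be exponentially large. Learning from yes-or-no questions was studied by Daskalakis and Golowich [8] and, in terms of refutation, by Vadhan [9]. Their reductions lose polynomial factors in the sample size. Such a loss is fatal here, because model complexity is already proportional to the sample size.

Random false labels appear in the "random playout" algorithms of online learning [10]. Those algorithms need to find a *best* fit to noisy labels. For convex classes in the plane that task is NP-hard, as it includes finding a largest family of disjoint segments [11], whereas checking fit is easy.

The closest combinatorial result is the container lemma of Campos and Samotij [12, Theorem B]. Its construction uses occupation probabilities of a hard-core model, which are intractable in general. Our analysis uses a partition function of the same kind, but our algorithm never evaluates it. We also borrow online-to-batch conversion [13], the control of adaptivity by max-information [14], and the use of dense one-inclusion structures for lower bounds [15]. To our knowledge, the backward construction in Section 3 and the resulting reduction are new.

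## 2 Preliminaries

### 2.1 Setup and Problem Statement

Let $n\ge3$ and $N=n+1$. Let $(X_1,Y_1),\dots,(X_N,Y_N)$ be exchangeable, with labels in an infinite set. Everything except $Y_N$ is observed. Following [1], a prediction set consists of observed labels and possibly the joker $\circledast$, which counts as one element. It *covers* if it contains $Y_N$, or if $Y_N$ is unobserved and it contains $\circledast$.

A *model* is a nonempty, measurable collection of finite labeled data sets, which are said to *fit*. We require only that fit is preserved by deleting observations and by renaming labels injectively. A *fit oracle* answers whether a given data set fits.

A model is *open* if fit is also preserved by adding an observation with a brand-new label. This expresses that a new class may appear anywhere. Every model has an open version, obtained by ignoring the labels that occur only once.

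**Example 1 (Convex classes).** Features lie in $\mathbb R^2$. A data set fits if the classes with at least two points have pairwise disjoint convex hulls.

### 2.2 From Closed-Set Fitting to Open-Set Prediction

Example 1 shows why the obvious uses of a fit oracle fail. Suppose the data consist of singletons and very tight pairs, in general position. The test point can then join any singleton without destroying fit. Listing all compatible labels gives a set of size proportional to $n$, and a fitted classifier may return any of them. Nearest neighbors would succeed on these data, but they fail when the classes are long, parallel, closely spaced segments.

Our bounds use the following count. Fix features $x=(x_1,\dots,x_N)$. A partition $\pi$ of a subset $T\subseteq[N]$ fits if giving each block its own label produces a data set that fits. Its *rank* is $|T|$ minus its number of blocks. A *pattern* is a fitting partition of some subset, possibly empty, with no singleton blocks. A pattern on $T$ has rank at least $|T|/2$. Define

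$$Z(x;p)=\sum_{\text{patterns }\pi}p^{\operatorname{rank}\pi},\qquad \lambda_\alpha(x)=\min\Big\{\lambda\ge1:\ \log Z(x;1/\lambda)\le \frac{\alpha N}{500}\Big\}.$$

Comparison with the sum over all partitions of $[N]$ gives

$$Z(x;p)\le\prod_{i<N}(1+ip)\le e^{pN^2/2}.\tag{1}$$

Throughout, $C$ denotes a universal constant whose value may change.

### 2.3 Preview of Proposed Method

We add random false labels, called *decoys*, for as long as the model can absorb them. Few labels then remain compatible with a typical point, but the decoys may have excluded the true label too.

To prevent this, we work backward. We start with all training labels present, erase them one at a time, and offer new decoys after each erasure. Erasing a label never invalidates a decoy. Moreover, the label just erased remains compatible unless a decoy is accepted at that very step. The total number of accepted decoys therefore controls the number of errors. The main task is to show that this also holds for points whose labels were never used.

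## 3 Lists of Labels from Random Decoys

### 3.1 Setup

Divide the $N$ observations into a labeled *gallery* $G$, a labeled training sequence $A=(a_1,\dots,a_m)$, and a set $B$ whose labels are hidden. The points of $P=A\cup B$ are called *probes*.

A *cleaner* is any routine that examines $G\cup A$ and selects a set $R$ whose removal leaves data that fit, with $R=\emptyset$ if they already fit. Gallery points in $R$ are dropped. Training points in $R$ keep their positions, but their labels are not used. Section 4.3 describes a default cleaner. Let $\mathcal Y_G$ be the set of labels in the cleaned gallery.

An *assignment* $S$ is a partial map from $P$ to $\mathcal Y_G$, viewed as a set of pairs $(i,y)$. It is *feasible* if the cleaned gallery, together with the points labeled by $S$, fits. A pair $(i,y)$ is *available at* $S$ if $S$ does not label $i$ and $S\cup\{(i,y)\}$ is a feasible assignment. One oracle call decides availability.

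Let $\sigma_t$ assign their true labels to those of $a_1,\dots,a_t$ that are outside $R$ and have labels in $\mathcal Y_G$. Each $\sigma_t$ is feasible.

### 3.2 The Backward Construction

**Algorithm 1 (Decoy lists at rate $p\in(0,1]$).**

1. Put the pairs in $P\times\mathcal Y_G$ in a uniformly random order. Set $D_m=\emptyset$ and $q=p/m$.
2. For $t=m-1,\dots,0$, start from $D=D_{t+1}$ and visit every pair in order. At each pair, toss a coin with heads probability $q$. On heads, add the pair to $D$ if it is available at $\sigma_t\cup D$. Call the result $D_t$.
3. For $i\in B$, return the list $\mathcal L_p(i)$ of labels $y$ such that $(i,y)$ is available at $\sigma_t\cup D_t$ for at least $m/2$ values of $t\in\{0,\dots,m-1\}$.

Write $h(r)=r\log(e^2N/r)$, with $h(0)=0$.

**Proposition 1.** *Suppose $|P|\le3m$. Condition on the gallery before cleaning and on the unordered labeled probes. Let $V$ be the number of $i\in B$ with $Y_i\in\mathcal Y_G\setminus\mathcal L_p(i)$. For every integer $0\le r\le N$,*

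$$\mathbb E\sum_{i\in B}|\mathcal L_p(i)|\le\frac{2\log Z(x;p)}{p},\qquad \mathbb E\big[e^{V/12}\,\mathbf 1\{|R|\le r\}\big]\le e^{h(r)}Z(x;ep).$$

The second bound needs care, because $D_t$ was built with knowledge of the labels it is later asked to predict. The proof shows that the decoys can carry only a limited amount of information about those labels.

## 4 Optimal Open-Set Conformal Classification

### 4.1 Decoy Conformal Classification

The best rate $p$ depends on $Z$, which we cannot compute. Conformal calibration selects it for us.

**Algorithm 2.** Split the $n$ labeled observations, by index, into three folds whose sizes differ by at most one. Perform three runs, rotating the folds through the roles of gallery, training and calibration. In each run, let $B$ consist of the calibration fold and the test point.

1. Apply the cleaner. Run Algorithm 1 with $p_k=2^{-k}$ for $0\le k\le\lceil\log_2(eN^2)\rceil$. Let $s_k$ be the average of $|\mathcal L_{p_k}(i)|$ over $i\in B$.
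2. For $0\le j\le\lceil\log_2N\rceil$, let $\mathcal L^j=\mathcal L_{p_k}$ for the largest $k$ with $s_k\le2^j$. Use empty lists if there is no such $k$.
3. Set $s(i,y)=0$ if $y$ is absent from the gallery before cleaning. Otherwise set $s(i,y)=\min\{j:y\in\mathcal L^j(i)\}$, with $\min\emptyset=\infty$.
4. Keep each label $y$ of the uncleaned gallery for which
$$\psi(y)=\frac{1+\#\{i\in B\setminus\{N\}:s(i,Y_i)\ge s(N,y)\}}{|B|}>\frac\alpha3.$$

Return the set $\hat C_\alpha$ formed by the joker and all labels kept in any run.

**Theorem 1.** *For every model and every exchangeable distribution, $\hat C_\alpha$ covers with probability at least $1-\alpha$. Apart from cleaning, Algorithm 2 takes polynomial time and makes $O(n^3\log n)$ oracle calls.*

The scores do not depend on $\alpha$, and there is nothing to tune. The joker can be dropped whenever the Good–Turing test of [1] rejects novelty, at the cost of adding that test's level to $\alpha$.

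From now on, assume

$$\alpha\le1/2,\qquad \alpha N\ge1000\log N.\tag{2}$$

Conditioning on $x$ means conditioning on the unordered features.

**Theorem 2.** *Let $r\in\{0,\dots,N\}$ satisfy $h(r)\le\alpha N/500$. Let $\mathcal E$ be the event that $|R|>r$ in some run. Then*

$$\mathbb E\big[|\hat C_\alpha|\mid x\big]\le14+\alpha\lambda_\alpha(x)+N\,\mathbb P[\mathcal E\mid x].$$

*The last term vanishes if the data fit almost surely.*

### 4.2 Optimality

We now compare Algorithm 2 with an arbitrary competitor. The competitor may know the model completely, use randomization and unlimited computation, and fail to cover outside the model.

**Theorem 3.** *Suppose the data are exchangeable and fit almost surely.*

*(a) Let the model be open. Suppose a competitor has coverage $1-\alpha$ and expected size at most $L$, for every sample size $\ell\le n$ and every exchangeable distribution whose $\ell+1$ points fit almost surely. Then*
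$$\mathbb E|\hat C_\alpha|\le CL.$$

*(b) Let the model be arbitrary. Suppose a competitor has coverage $4/5$ and expected size at most $L$, for every sample size $\ell\le n$, under i.i.d. sampling from the empirical distribution of any fitting data set. Then*
$$\mathbb E|\hat C_\alpha|\le CL/\alpha.$$

*(c) Let the model be open, and fix $x$. Suppose a competitor has coverage $1-\alpha/(4000\log N)$ and expected size at most $L(x)$, for every exchangeable distribution on fitting data sets with unordered features $x$. Then*
$$\mathbb E\big[|\hat C_\alpha|\mid x\big]\le CL(x).$$

Part (a) says that efficiency and distribution-free validity together cost only a constant factor. Part (b) shows that, for fixed $\alpha$, this depends neither on openness nor on the gap between exchangeability and independence. Part (c) allows a competitor designed for the observed features and sample size, in return for a logarithmic factor in its error level.

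Theorem 2 also gives an open-set form of Occam's razor.

**Corollary 1.** *Suppose that any $t\le N$ points admit at most $K\Lambda^t$ fitting partitions without singleton blocks, where $K,\Lambda\ge1$. If $\alpha N\ge1000\log(KN)$ and the data fit almost surely, then $\mathbb E|\hat C_\alpha|\le C\Lambda^2/\alpha$.*

The classical razor needs $e^{o(n)}$ labelings. Here any exponential number suffices for sets of bounded expected size.

### 4.3 Mislabeled Data

The *default cleaner* repeatedly finds and discards a minimal subset that does not fit.

**Proposition 2.** *The default cleaner makes $O(n^2)$ oracle calls. Suppose every data set that does not fit has a subset of at most $k$ points that does not fit. If deleting $\Delta$ observations makes the data fit, then $|R|\le k\Delta$.*

For such models, Theorem 2 tolerates a fraction of order $\alpha/(k\log(1/\alpha))$ of corrupted observations. Without some assumption of this kind, a fit oracle is not enough.

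**Proposition 3.** *Let $\eta\in(0,1)$ and let $4$ divide $N$. There are a random open model and exchangeable data, which fit after deleting a $\mathrm{Binomial}(N/4,\eta)$ number of points, with the following properties. A method that knows the model has coverage $1-\eta/2$ with sets of size at most two. Any method with coverage $4/5$ that accesses the model only through at most $e^{\eta\sqrt N}/20$ oracle calls has expected size at least $N/100$.*

## 5 Examples

Each model below ignores labels that occur once, and so is open. None restricts the number of classes or their frequencies.

### 5.1 Convex Classes

Fit in Example 1 is checked by computing convex hulls. Sharir and Welzl [16] proved that $t$ planar points in general position admit $O(12.24^t)$ partitions with pairwise disjoint hulls. General position is no restriction, because disjoint hulls remain disjoint under small perturbations. Corollary 1 gives expected size $O(1/\alpha)$ in polynomial time.

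By Kirchberger's theorem, an intersection of two planar hulls is witnessed by at most four points. Adding classmates so that neither class is a singleton gives at most five. Thus Proposition 2 applies with $k=5$.

### 5.2 Decision Trees

Let data in $\mathbb R^d$ fit if an axis-parallel decision tree classifies them with one leaf per class, as in a taxonomic identification key. To check fit, find a nontrivial axis-parallel cut that splits no class, and recurse. Any such cut may be used, since fit is preserved by deletion.

A partition of $t$ points without singletons has at most $t/2$ blocks. It is determined by the ordered leaf sizes, the tree shape and the cut coordinates. There are therefore at most $2^t(4d)^{t/2}$ fitting partitions. We obtain expected size $O(d/\alpha)$ in time polynomial in $n$ and $d$.

### 5.3 Learned Metrics and Linear Classifiers

Consider dissimilarities $\langle w,\phi(x,x')\rangle$ with $\phi$ given and $w\in\mathbb R^d$ unknown. Let data fit if, for some $w$, every point is strictly closer to each of its classmates than to any point of another class. This is a linear program.

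For fixed $w$, subsets with this property are nested or disjoint [17]. Indeed, a point shared by two properly overlapping subsets would give contradictory inequalities. A nested-or-disjoint family on $t$ points has fewer than $t$ non-singleton members, so at most $2^t$ partitions arise. The vector $w$ matters only through the signs of at most $N^3$ linear forms, which have at most $(2N^3+1)^d$ sign patterns. The expected size is thus $O(1/\alpha)$ once $\alpha N\ge Cd\log N$.

Fit by a multiclass linear classifier is also a linear program. Theorem 3(c) applies to it for any given embedding, without any need to count partitions.

## 6 Discussion

Whenever fit can be checked in polynomial time, open-set prediction sets of optimal order can be computed in polynomial time. A misspecified model can enlarge the sets but cannot reduce their coverage.

The results have limitations. Our constants are large, and we have not tested the method empirically. Optimality refers to the worst fitting labeling, so knowledge of a particular distribution may permit smaller sets. We do not know whether the logarithm in Theorem 3(c) can be removed, or how few oracle calls suffice. The oracle must also be exact, and handling training heuristics that sometimes miss an existing fit remains open.

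## A1 Mathematical Proofs

We treat repeated observations as distinguishable. Given the unordered data, exchangeability places them in uniformly random order.

### A1.1 Decoy Lists

*Proof of Proposition 1.* By backward induction, $\sigma_t$ and $D_t$ label disjoint sets of probes and their union is feasible. In particular, $D_0$ is feasible.

**Counting histories.** A *history* $\omega$ consists of a feasible assignment $D_0$ and, for each of its pairs, the step at which it was added. It determines every $D_t$. Write $|\omega|=|D_0|$.

Given a feasible $S$, add to its points the first cleaned gallery point of each label it uses. This gives a pattern of rank $|S|$, from which $S$ can be recovered. Each $S$ has $m^{|S|}$ histories. Hence, for any fixed cleaned gallery and any $c>0$,

$$\sum_\omega(cq)^{|\omega|}\le Z(x;cp).\tag{A1}$$

Fix the order of the probes, the set $R$, and the order in which pairs are visited. Let $n_t$ be the number of pairs available at $\sigma_t\cup D_t$. Each such pair was also available when visited at step $t$, so its coin showed tails. Each accepted pair showed heads. The conditional probability of a history therefore satisfies

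$$\mathbb P[\omega]\le q^{|\omega|}(1-q)^{\sum_tn_t(\omega)}.\tag{A2}$$

**List sizes.** By (A1) and (A2), $\mathbb E\exp(q\sum_tn_t)\le Z(x;p)$. Jensen's inequality gives $\mathbb E\sum_tn_t\le m\log Z(x;p)/p$. Every listed pair contributes at least $m/2$ to $\sum_tn_t$, which proves the first bound.

**Errors.** Now fix $R$, as a set of gallery points and training *positions*, and fix a history $\omega$. Let the order of the probes vary. If $\sigma_t\cup D_t$ is not a feasible assignment, no pair is available at it.

For a probe $i$ outside the first $t$ positions, let $b_t(i)=1$ if $Y_i\in\mathcal Y_G$ and $(i,Y_i)$ is unavailable at $\sigma_t\cup D_t$. Otherwise let $b_t(i)=0$. Let $\mu_t$ be the average of $b_t$ over these probes, and put

$$U=\sum_{t=0}^{m-1}\mu_t,\qquad F=\sum_{t=0}^{m-1}b_t(a_{t+1}).$$

With $(R,\omega)$ fixed, $b_t$ is determined by $a_1,\dots,a_t$, and $a_{t+1}$ is uniform among the remaining probes. Thus

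$$\mathbb E\big[e^{-b_t(a_{t+1})}\mid a_1,\dots,a_t\big]=1-(1-e^{-1})\mu_t\le e^{-\mu_t/2}.$$

Iterating gives

$$\mathbb E_{\rm order}\,e^{U/2-F}\le1.\tag{A3}$$

Suppose the algorithm can produce $(R,\omega)$ from the given order. If $a_{t+1}\notin R$, its label lies in $\mathcal Y_G$, and $D_t=D_{t+1}$, then adding its true label to $\sigma_t\cup D_t$ gives the feasible assignment $\sigma_{t+1}\cup D_{t+1}$. So $b_t(a_{t+1})=1$ requires $a_{t+1}\in R$ or $D_t\ne D_{t+1}$. This shows $F\le|R|+|\omega|$.

By (A2), any given $(R,\omega)$ is produced with conditional probability at most $q^{|\omega|}$, whatever the order. For the actual run it follows that

$$\mathbb E\big[e^{U/2}\mathbf 1\{|R|\le r\}\big]\le\sum_{|R|\le r}\sum_\omega q^{|\omega|}e^{r+|\omega|}\,\mathbb E_{\rm order}\,e^{U/2-F}\le e^{h(r)}Z(x;ep).$$

The last step uses (A1), (A3) and the bound $(eN/r)^r$ on the number of sets $R$.

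Finally, each point counted by $V$ has $b_t(i)=1$ at more than $m/2$ steps. Hence $U\ge mV/(2|P|)\ge V/6$. ∎

### A1.2 Coverage and Size

*Proof of Theorem 1.* In each run, the scores are constructed without the labels in $B$ and treat the points of $B$ symmetrically. The values $s(i,Y_i)$, $i\in B$, are therefore exchangeable, so $\mathbb P[\psi(Y_N)\le\alpha/3]\le\alpha/3$. An unobserved label is covered by the joker, and an observed label belongs to the gallery of some run. A union bound gives the coverage.

Each of the $O(\log n)$ executions of Algorithm 1 has at most $n$ steps, and each step tests $O(n^2)$ pairs. ∎

*Proof of Theorem 2.* Condition on the unordered labeled data and consider one run. Condition (2) implies $N>10^4$, so $|P|\le3m$, $|B|\ge N/3$ and $|G|\ge N/4$.

Put $u=\alpha N/500\ge2\log N$ and $\lambda=\lambda_\alpha(x)$. By (1), $\lambda\le N^2$. Let $k^*$ be the smallest $k$ with $2^k\ge e\lambda$. This level is among those used, and $\log Z(x;ep_k)\le u$ for all $k\ge k^*$. Proposition 1 and Markov's inequality give

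$$\mathbb Es_{k^*}\le\frac{2u\cdot2e\lambda}{N/3}\le\frac{\alpha\lambda}{12},\qquad \mathbb P\big[V_k>36u,\ |R|\le r\big]\le e^{-u}\le N^{-2}\quad(k\ge k^*),$$

where $V_k$ is the error count at rate $p_k$.

Next consider the labels that the cleaner removes entirely from the gallery. If $|R|\le r$, there are at most $r$ of them, and they occupy at most $r$ gallery points. Take any fixed set of labels, carried by $w$ of the $N$ observations, and let $J$ count its gallery points. Exponential moments for sampling without replacement are at most those for sampling with replacement [18], so

$$\mathbb Ee^{-J}\le\exp\{-(1-e^{-1})w/4\}\le e^{-w/7}.$$

Thus $\mathbb P[J\le r]\le e^{r-w/7}$. Take a union bound over at most $(eN/r)^r$ label sets. With probability at most $e^{h(r)-2u}\le N^{-2}$, we have both $|R|\le r$ and more than $14u$ observations carrying removed labels.

Let $j^*\ge0$ be the smallest integer with $2^{j^*}\ge s_{k^*}$. Then $\mathcal L^{j^*}$ uses a level $k\ge k^*$. Outside $\mathcal E$ and the exceptional events above, at most $50u$ calibration scores exceed $j^*$. Since

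$$1+50u\le\alpha N/9\le\alpha|B|/3,$$

every label with $s(N,y)>j^*$ is rejected. The kept labels therefore lie in $\bigcup_{j\le j^*}\mathcal L^j(N)$. By symmetry within $B$, this union has expected size at most

$$\mathbb E\,2^{j^*+1}\le4(1+\mathbb Es_{k^*})\le4+\alpha\lambda/3.$$

The three runs and the joker contribute $13+\alpha\lambda$. Since $|\hat C_\alpha|\le N$, the exceptional events contribute at most $3(\lceil\log_2(eN^2)\rceil+2)/N<1$, and $\mathcal E$ contributes at most $N\mathbb P[\mathcal E]$. Averaging over the labels completes the proof. ∎

*Proof of Corollary 1.* For $p\le1$,

$$Z(x;p)\le\sum_{T\subseteq[N]}K\Lambda^{|T|}p^{|T|/2}\le Ke^{N\Lambda\sqrt p}.$$

Taking $\sqrt p=\alpha/(1000\Lambda)$ gives $\lambda_\alpha(x)\le10^6\Lambda^2/\alpha^2$. Apply Theorem 2. ∎

### A1.3 Optimality

Fix $x$ and $\lambda>0$. For $T\subseteq[N]$, let $W(T)=\sum_\pi\lambda^{-\operatorname{rank}\pi}$, summed over fitting partitions of $T$, with singletons allowed. For open models, $W(T)=Z(x_T;1/\lambda)$.

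When $W(T)>0$, draw $\pi$ with probability proportional to its weight, and name its blocks by a uniformly random injection into a fixed set of $N$ labels. Let $\pi_{-i}$ be its restriction to $T\setminus\{i\}$. Call $i$ *hard* if it is not a singleton and the realized $\pi$ has conditional probability at most $1/\lambda$ given $\pi_{-i}$.

**Lemma A1.** *We have $\mathbb P[i\text{ is hard}]\ge1-W(T\setminus\{i\})/W(T)$. Moreover, if a set $\Gamma$ of labels of the other points is computed from the features, those labels and independent randomness, then*
$$\mathbb P[i\text{ is hard},\ Y_i\in\Gamma]\le\mathbb E|\Gamma|/\lambda.$$

*Proof.* Fix a fitting partition of $T\setminus\{i\}$ with weight $w$. Its extension by a singleton, if it fits, has weight $w$. Every other fitting extension has weight $w/\lambda$. If the fitting extensions have total weight at least $w$, then $i$ is hard in all of them except the singleton extension. Otherwise their total weight is below $w$. Either way, those in which $i$ is not hard have weight at most $w$. Summing gives the first claim.

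Given $\pi_{-i}$, the names of its blocks are independent of $\pi$. Each label in $\Gamma$ corresponds to one extension, which has conditional probability at most $1/\lambda$ if it makes $i$ hard. This gives the second claim. ∎

Consequently, if $\kappa>1$ and $T$ is inclusion-minimal with $W(T)>\kappa^{|T|}$, then $|T|\ge2$ and

$$\mathbb P[i\text{ is hard}]\ge1-1/\kappa\quad\text{for every }i\in T.\tag{A4}$$

*Proof of Theorem 3.* In every part, coverage forces the competitor's expected size to be at least $1/2$. By Theorem 2, it suffices to bound $\lambda_\alpha(x)$.

**(a)** Take $\lambda=4L/\alpha$ and $\kappa=1+4\alpha$. Suppose $W(T)>\kappa^{|T|}$ for some $T$, chosen minimal. Present its randomly labeled points in random order. These data are exchangeable and fit. A hard test point has an observed label, so the joker does not cover it. By Lemma A1 and (A4), the competitor's miscoverage is at least

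$$\frac{4\alpha}{1+4\alpha}-\frac L\lambda\ge\frac{4\alpha}3-\frac\alpha4>\alpha.$$

This contradiction shows that $Z(x_T;1/\lambda)\le(1+4\alpha)^{|T|}$ for every $T$.

Now include each index in $T$ independently with probability $\rho=1/2000$. A pattern of rank $k$ involves at most $2k$ points, so it survives with probability at least $\rho^{2k}$. Therefore

$$Z(x;\rho^2/\lambda)\le\mathbb EZ(x_T;1/\lambda)\le(1+4\alpha\rho)^N\le e^{\alpha N/500}.$$

Hence $\lambda_\alpha(x)\le CL/\alpha$.

**(b)** Take $\lambda=41L$ and $\kappa=10$. Suppose again that a minimal $T$ exists, and put $t=|T|$. Sample i.i.d. uniformly from its randomly labeled points. Let the sample size $\ell$ be the smallest integer with $z=(1-1/t)^\ell\le1/2$. Then $1\le\ell\le t-1\le n$ and $0\le1/2-z\le z/(t-1)$.

For distinct points $i$ and $j$, the probability that the sample contains $j$ but not $i$ is

$$z-z^2\Big(1-\frac1{(t-1)^2}\Big)^\ell\ge z-z^2+\frac{z^2}{(t-1)^2}\ge\frac14.$$

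By (A4), with probability at least $9/40$ the test point is hard, is absent from the sample, and has a classmate in the sample. Apply Lemma A1 conditionally on the sampled indices. The miscoverage is at least $9/40-1/41>1/5$, a contradiction.

So $W(T)\le10^{|T|}$ for every $T$. With $\rho=\alpha/5000$,

$$Z(x;\rho^2/\lambda)\le\sum_T\rho^{|T|}W(T)\le(1+10\rho)^N\le e^{\alpha N/500}.$$

Hence $\lambda_\alpha(x)\le CL/\alpha^2$.

**(c)** Put $\alpha'=\alpha/(4000\log N)$. Take $T=[N]$ and any $\lambda\ge1$. In an open model every non-singleton point is hard, because making it a singleton gives a fitting partition with $\lambda$ times the weight. Presenting the points in random order and applying Lemma A1 gives

$$-\lambda\frac{d}{d\lambda}\log Z(x;1/\lambda)=\mathbb E\operatorname{rank}\pi\le\sum_i\mathbb P[i\text{ is hard}]\le N\Big(\alpha'+\frac{L(x)}\lambda\Big).$$

Integrate up to $N^2$ and use (1). For every $\lambda\ge1$,

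$$\log Z(x;1/\lambda)\le1+2\alpha'N\log N+NL(x)/\lambda.$$

At $\lambda=2000L(x)/\alpha$, the right side is at most $\alpha N/500$ by (2). Hence $\lambda_\alpha(x)\le2000L(x)/\alpha$. ∎

### A1.4 Mislabeled Data

*Proof of Proposition 2.* Scan a data set that does not fit, deleting each point whose removal still leaves a set that does not fit. This finds a minimal such subset in $O(n)$ calls, and at most $n$ subsets are discarded. They are disjoint, each has at most $k$ points, and each contains one of the $\Delta$ observations. ∎

*Proof of Proposition 3.* Let the features be $1,\dots,N$. Draw a uniformly random matching with $N/4$ edges. Make each edge a class and each remaining point a singleton, and randomize both the label names and the order of the data. Retain each edge independently with probability $1-\eta$.

Declare that a data set fits if it has at most $2\sqrt N$ points in non-singleton classes, or if its non-singleton classes are distinct retained edges. This is an open model. Deleting one point from each unretained edge makes the data fit. A method that knows the model returns the joker and the label of the test point's retained partner, if there is one. Its miscoverage is $\eta/2$.

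Now run a method that uses at most $e^{\eta\sqrt N}/20$ calls against a substitute oracle, which checks only the first condition for fit. Call its output $\Gamma'$, and let $\Gamma$ be its output with the real oracle and the same randomness. Given the data, the substitute run is independent of which edges were retained. Each of its queries is answered differently by the real oracle with probability at most $(1-\eta)^{\sqrt N}$. Thus $\mathbb P[\Gamma\ne\Gamma']\le1/20$.

The test point is matched with probability $1/2$. In that case, given everything seen in the substitute run, its partner is uniform among $N/2+1$ observed singletons. The probability that it is matched and covered by $\Gamma'$, with $|\Gamma'|\le N/20$, is therefore at most $1/20$. By Markov's inequality,

$$\frac45\le\mathbb P[\Gamma\text{ covers}]\le\frac12+\frac1{20}+\frac1{20}+\frac{20\,\mathbb E|\Gamma|}N.$$

This gives $\mathbb E|\Gamma|\ge N/100$. ∎
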